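# One Inequality for the Local and Semilocal Convergence of a Newton-like Midpoint Method in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regmi, Argyros, Deep and Rathour proved a local and a semilocal convergence theorem for a Newton-like method built from a quadrature rule with nonnegative weights. Their hypotheses are an invertible derivative at the solution or at the starting point, $\omega$-conditions on the first Fréchet derivative, and scalar smallness conditions. We give short, self-contained proofs of both theorems, with the same radius, majorizing sequence and error bounds. The five estimates that the original proofs derive one at a time are all instances of one elementary inequality for averages of the derivative.

**Keywords:** quadrature formula; Newton-like method; Banach space; local convergence; semilocal convergence

**MSC:** 47J25; 49M15; 65J15

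## 1. Introduction

Many nonlinear problems of applied analysis take the form

$$F(x)=0, \tag{1}$$

where $B_1,B_2$ are Banach spaces, $D\subset B_1$ is open and convex, and $F:D\to B_2$ is Fréchet differentiable. Newton's method linearizes $F$ at the current iterate. One refinement averages the derivative along the Newton step by a quadrature rule. Given nodes $a_1,\dots,a_k\in[0,1]$ and weights $b_1,\dots,b_k\ge 0$ with sum $1$, it reads

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=x_n-A_n^{-1}F(x_n),\qquad A_n=\sum_{j=1}^k b_jF'\big((1-a_j)x_n+a_jy_n\big).
\end{aligned}\tag{2}
$$

The case $k=1$, $a_1=1/2$ is the midpoint method.

Regmi, Argyros, Deep and Rathour [1] proved local and semilocal convergence of (2) under conditions on $F'$ alone. Earlier, Frontini and Sormani [2] and Darvishi and Barati [3] had studied quadrature-based methods in $\mathbb R^m$ by Taylor expansion. The midpoint method in Banach space had been treated by recurrence relations [4] and by majorizing sequences [5]. For Newton's method itself, see the local analysis of Ferreira [6] and the simplified proof of Kantorovich's theorem by Ferreira and Svaiter [7].

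The only proofs of the two theorems of [1] known to us are the original ones. Like the arguments in [6,7], they handle a substep by bounding an inverse, bounding a remainder, and multiplying the bounds. This is done anew for each substep of each theorem. Two observations make the separate derivations unnecessary.

1. The derivative $F'(x_n)$, the operator $A_n$ and the operator in the mean value formula are all averages of $F'$.
2. Any two such averages satisfy one two-sided inequality. Its lower half gives the four bounds on the iterates, and its upper half gives the bound on the residual.

The tools are classical. Banach's lemma, the perturbation bound for linear equations and majorizing sequences are standard; see [8]. The normalization of $F$ is the affine invariance of [9], used as in [7]. All scalar functions and sequences in the two theorems come from [1], as does the comparison of $A_n$ with the mean value operator. Our contribution is the reduction of both theorems to Lemma 1. No result of [1] is used.

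Section 2 contains the inequality and the local theorem, and Section 3 the semilocal theorem. Section 4 gives two examples, and Section 5 compares the proofs with those of [1].

## 2. Convergence I: Local

We write $\mathcal S(c,\rho)$ and $\mathcal S[c,\rho]$ for the open and closed balls. The functions $w_0,w,v_0,v,\omega_0,\omega$ are nonnegative and nondecreasing on $[0,\infty)$. They need not be continuous. If $w$, $v$ or $\omega$ is given only on an initial interval, as in [1], we extend it by $+\infty$.

For a function $f$ of two variables $a,\theta\in[0,1]$, put

$$\mathbb E[f]=\sum_{j=1}^k b_j\int_0^1 f(a_j,\theta)\,d\theta .$$

This is an average, since $b_j\ge0$ and $\mathbb E[1]=1$.

If $F'(c)$ is invertible, replacing $F$ by $u\mapsto F'(c)^{-1}F(c+u)$ only translates the zeros and the iterates by $-c$. We call this *normalizing at $c$*. After normalization, the hypotheses of either theorem give, on a convex set $\Omega\subset D$,

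$$\|F'(u)-I\|\le\omega_0(\|u\|),\qquad \|F'(u)-F'(u')\|\le\omega(\|u-u'\|). \tag{3}$$

For an affine map $U=U(a,\theta)$ from $[0,1]^2$ to $\Omega$, define the averaged derivative by $F'[U]\xi=\mathbb E[F'(U)\xi]$. Then

$$
\begin{gathered}
F'[x_n]=F'(x_n),\qquad F'[(1-a)x_n+ay_n]=A_n,\\
F'[\theta u+(1-\theta)u']\,(u-u')=F(u)-F(u').
\end{gathered}\tag{4}
$$

(Continuity of $F'$ is not needed here. The integrands are bounded by (3) and are pointwise limits of continuous difference quotients, so they are Bochner integrable. After applying a functional, the last identity says that a function with a bounded derivative is the integral of that derivative.)

**Lemma 1.** *Assume (3). Let $U,V:[0,1]^2\to\Omega$ be affine, and let $P,Q$ be real numbers with*

$$\mathbb E[\omega_0(\|U\|)]\le Q,\qquad \mathbb E[\omega(\|U-V\|)]\le P .$$

*Then, for all $\xi,\eta\in B_1$,*

$$\Big|\,\|F'[U]\xi-F'[V]\eta\|-\|\xi-\eta\|\,\Big|\le Q\|\xi-\eta\|+P\|\eta\|. \tag{5}$$

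*If $Q<1$, then $F'[U]$ is invertible, and*

$$F'[U]\xi=F'[V]\eta\quad\Longrightarrow\quad\|\xi-\eta\|\le\frac{P}{1-Q}\,\|\eta\|. \tag{6}$$

**Proof.** Averaging (3) gives $\|F'[U]-I\|\le Q$ and $\|F'[U]-F'[V]\|\le P$. Hence (5) follows from

$$F'[U]\xi-F'[V]\eta-(\xi-\eta)=(F'[U]-I)(\xi-\eta)+(F'[U]-F'[V])\eta .$$

If $Q<1$, the Neumann series inverts $F'[U]$, and (6) is a special case of (5). $\square$

The scalar functions of [1] are

$$
\begin{aligned}
g_1(t)&=\frac{\mathbb E[w((1-\theta)t)]}{1-w_0(t)}, &
q(t)&=\mathbb E\big[w_0\big((1-a)t+a\,g_1(t)t\big)\big],\\
g_2(t)&=\frac{p(t)}{1-q(t)}, &
p(t)&=\mathbb E\big[w\big(|1-\theta-a|\,t+a\,g_1(t)t\big)\big].
\end{aligned}
$$

Let $r>0$ be any number such that

$$w_0(t),\ g_1(t),\ q(t),\ g_2(t)<1\qquad(0\le t<r). \tag{7}$$

The radius of [1] is such a number; see Remark 1. Let $x^*$ solve (1), with $F'(x^*)$ invertible, and consider the following conditions.

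$(E_1)$ $\|F'(x^*)^{-1}(F'(u)-F'(x^*))\|\le w_0(\|u-x^*\|)$ for all $u\in D$.

$(E_2)$ $\|F'(x^*)^{-1}(F'(u)-F'(u'))\|\le w(\|u-u'\|)$ for all $u,u'\in D\cap\mathcal S(x^*,r)$.

$(E_3)$ $\mathcal S[x^*,r]\subset D$.

**Theorem 1** ([1, Theorem 1]). *Under (7) and $(E_1)$–$(E_3)$, method (2) is well defined and converges to $x^*$ for every $x_0\in\mathcal S(x^*,r)$. Whenever $\|x_n-x^*\|\le t<r$,*

$$\|y_n-x^*\|\le g_1(t)\|x_n-x^*\|,\qquad \|x_{n+1}-x^*\|\le g_2(t)\|x_n-x^*\|. \tag{8}$$

**Proof.** Normalize at $x^*$, so that (3) holds on $\Omega=\mathcal S(0,r)$ with $(\omega_0,\omega)=(w_0,w)$. Let $x=x_n$ satisfy $\|x\|\le t<r$. By (4), $F(x)=F'[\theta x]x$. Thus Lemma 1, with $V=\theta x$ and $\eta=x$, gives

$$\big\|x-F'[U]^{-1}F(x)\big\|\le\frac{P}{1-Q}\,\|x\|\qquad\text{if }Q<1 .$$

For $U=x$ we may take $Q=w_0(t)$ and $P=\mathbb E[w((1-\theta)t)]$. So $y_n$ exists and satisfies the first bound in (8). In particular, $y_n\in\Omega$.

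For $U=(1-a)x+ay_n$ we have $U-V=(1-\theta-a)x+ay_n$, and we may take $Q=q(t)$ and $P=p(t)$. So $x_{n+1}$ exists and satisfies the second bound.

Iterating with $t=\|x_0\|$ gives $\|x_n\|\le g_2(t)^n\,t\to0$. $\square$

The choice $t=\|x_n-x^*\|$ in (8) gives the error bounds of [1]. The uniqueness argument of [1] also fits this notation.

**Proposition 1.** *If $(E_1)$ holds and $\mathbb E[w_0(\theta\rho)]<1$, then $x^*$ is the only solution of (1) in $D\cap\mathcal S[x^*,\rho]$.*

**Proof.** Normalize at $x^*$. A solution $u$ in this set satisfies $F'[\theta u]u=0$ and $\|F'[\theta u]-I\|<1$, so $u=0$. $\square$

**Remark 1.** Condition (7) is equivalent to requiring $w_0<1$ and $p+q<1$ on $[0,r)$. Indeed, if $w_0(t)<1$ and $g_1(t)\ge1$, then

$$q(t)\ge w_0(t),\qquad p(t)\ge\mathbb E[w((1-\theta)t)]\ge1-w_0(t),$$

so $p(t)+q(t)\ge1$. The radius of [1] does not exceed the first positive root of any of $w_0=1$, $q=1$ and $g_2=1$. By monotonicity these three functions are below $1$ on $[0,r)$, so that radius satisfies (7).

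## 3. Convergence II: Semilocal

Let $x_0\in D$, with $F'(x_0)$ invertible and $\|F'(x_0)^{-1}F(x_0)\|\le\beta_0$. The scalar sequences of [1] start from $t_0=0$, $s_0=\beta_0$ and continue by

$$
\begin{aligned}
\bar q_n&=\mathbb E\big[v_0\big((1-a)t_n+as_n\big)\big],\qquad
\bar p_n=\mathbb E\big[v\big(|1-\theta-a|\,t_n+as_n\big)\big],\\
t_{n+1}&=s_n+\frac{\bar p_n\,(s_n-t_n)}{1-\bar q_n},\\
\gamma_{n+1}&=(1+v_0(t_n))(t_{n+1}-s_n)+\mathbb E\big[v\big((1-\theta)(t_{n+1}-t_n)\big)\big](t_{n+1}-t_n),\\
s_{n+1}&=t_{n+1}+\frac{\gamma_{n+1}}{1-v_0(t_{n+1})}.
\end{aligned}\tag{9}
$$

Let $D_3$ be the convex set $\{u\in D:v_0(\|u-x_0\|)<1\}$. When $v_0=1$ has a smallest positive root $\rho_0$, this is the set $D\cap\mathcal S(x_0,\rho_0)$ used in [1]. The conditions are as follows.

$(H_1)$ $\|F'(x_0)^{-1}(F'(u)-F'(x_0))\|\le v_0(\|u-x_0\|)$ for all $u\in D$.

$(H_2)$ $\|F'(x_0)^{-1}(F'(u)-F'(u'))\|\le v(\|u-u'\|)$ for all $u,u'\in D_3$.

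$(H_3)$ The quantities in (9) are finite, $\bar q_n<1$ and $v_0(t_n)<1$ for all $n$, and $\{t_n\}$ is bounded.

Under $(H_3)$, (9) gives $t_0\le s_0\le t_1\le s_1\le\cdots$, so the two sequences have a common limit $d^*$.

$(H_4)$ $\mathcal S[x_0,d^*]\subset D$.

**Theorem 2** ([1, Theorem 2]). *Under $(H_1)$–$(H_4)$, method (2) is well defined and converges to a solution $x^*\in\mathcal S[x_0,d^*]$ of (1), with*

$$\|x^*-x_n\|\le d^*-t_n\qquad(n\ge0). \tag{10}$$

**Proof.** Normalize at $x_0$, so that (3) holds on $\Omega=D_3$ with $(\omega_0,\omega)=(v_0,v)$. By $(H_3)$ and $(H_4)$, $\Omega$ contains every ball $\mathcal S[0,t_n]$. We show by induction that $x_n$ and $y_n$ exist and satisfy

$$\|x_n\|\le t_n,\qquad\|y_n-x_n\|\le s_n-t_n. \tag{11}$$

For $n=0$ this holds by the choice of $\beta_0$. Assume it for $n$, and write $x=x_n$, $y=y_n$. Then $\|y\|\le s_n\le t_{n+1}$.

Take $U=(1-a)x+ay$ and $V=x$. Since $\|U-V\|\le a(s_n-t_n)\le as_n$, Lemma 1 applies with $Q=\bar q_n$ and $P=\bar p_n$. So $z=x_{n+1}$ exists, and $F'[U](x-z)=F(x)=F'[V](x-y)$. By (6), $\|z-y\|\le t_{n+1}-s_n$. Hence

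$$\|z-x\|\le t_{n+1}-t_n,\qquad\|z\|\le t_{n+1}. \tag{12}$$

Next, (4) gives

$$F(z)=F'[x](x-y)-F'[\theta x+(1-\theta)z](x-z).$$

The upper half of (5), with $Q=v_0(t_n)$ and $P=\mathbb E[v((1-\theta)(t_{n+1}-t_n))]$, therefore gives

$$\|F(z)\|\le(1+Q)\|z-y\|+P\|z-x\|\le\gamma_{n+1}.$$

Finally, Lemma 1 with $U=V=z$ and $\eta=0$ shows that $y_{n+1}$ exists and that

$$(1-v_0(t_{n+1}))\,\|y_{n+1}-z\|\le\|F(z)\|\le\gamma_{n+1}.$$

This proves (11) for $n+1$.

By (12), $\{x_n\}$ is a Cauchy sequence, and its limit $x^*\in\mathcal S[0,d^*]\subset D$ satisfies (10). Since $\|F(x_{n+1})\|\le\gamma_{n+1}\le s_{n+1}-t_{n+1}\to0$ and $F$ is continuous, $F(x^*)=0$. $\square$

**Proposition 2.** *Assume $(H_1)$, let $u^*\in D\cap\mathcal S[x_0,d_1]$ solve (1), and let $d_2\ge d_1$ satisfy $\mathbb E[v_0((1-\theta)d_1+\theta d_2)]<1$. Then $u^*$ is the only solution of (1) in $D\cap\mathcal S[x_0,d_2]$.*

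**Proof.** Normalize at $x_0$. For a solution $u$ in this set, the operator $T=F'[\theta u+(1-\theta)u^*]$ satisfies $T(u-u^*)=0$ and $\|T-I\|<1$. So $u=u^*$. $\square$

**Remark 2.** The proof of Theorem 2 uses $\bar p_n$ only as an upper bound for $\mathbb E[v(a(s_n-t_n))]$. The theorem therefore also holds when $\bar p_n$ is replaced in (9) by this number, with $(H_3)$ and $(H_4)$ referring to the modified sequences.

## 4. Examples

**Example 1.** Take the midpoint method with $w_0(t)=w(t)=Lt$, where $L>0$, and put $\tau=Lt<1$. Then

$$g_1(t)=\frac{\tau}{2(1-\tau)},\qquad p(t)+q(t)=\tau\Big(\frac34+g_1(t)\Big).$$

Thus $p+q<1$ exactly when $\tau^2-7\tau+4>0$, and Remark 1 gives $r=(7-\sqrt{33})/(2L)$. For $L=96.6628$ this is approximately $0.0064939$, the radius reported in [1, Example 4].

**Example 2.** Take $k=1$ and $a_1=0$, which is Newton's method, with $v_0(t)=v(t)=t$ and $\beta_0=1/2$. Recursion (9) gives

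$$t_1=\tfrac12,\qquad s_1=\tfrac34,\qquad t_2=\tfrac78,\qquad s_2=\tfrac{47}{16}.$$

So $v_0(t_3)>1$, and $(H_3)$ fails. The recursion of Remark 2 gives instead $s_n=t_{n+1}$ and $t_n=1-2^{-n}$, for which $(H_3)$ holds with $d^*=1$. This is the limiting case of Kantorovich's theorem [7].

## 5. Concluding Remarks

Both convergence theorems of [1] follow from Lemma 1 with no added hypothesis and no loss in the constants. The table lists the pair $(U,V)$ that replaces each derivation in [1]. Coordinates are normalized, and $Z_n=(1-a)x_n+ay_n$.

| Vector estimated | $U$ | $V$ | Formulas in [1] |
|---|---|---|---|
| $y_n-x^*$ | $x_n$ | $\theta x_n$ | (11)–(14) |
| $x_{n+1}-x^*$ | $Z_n$ | $\theta x_n$ | (15)–(18) |
| $x_{n+1}-y_n$ | $Z_n$ | $x_n$ | (25)–(27) |
| $F(x_{n+1})$ | $x_n$ | $\theta x_n+(1-\theta)x_{n+1}$ | (28) |
| $y_{n+1}-x_{n+1}$ | $x_{n+1}$ | $x_{n+1}$ | display after (28) |

The third row also proves bounds (25) and (26) of [1], which are obtained there by analogy with the local case. As in [1], the two theorems concern convergence and error bounds. Neither asserts fourth-order convergence.
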